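# How Much Can the Parameter Vary in the Backward–Forward Algorithm for Variational Inclusions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_n=(I+\lambda_nT)^{-1}u_n$, $u_{n+1}=x_n-\lambda_nF(x_n)$ for a solvable inclusion $0\in F(x)+T(x)$ in a Hilbert space. Here $T$ is maximal monotone, $F$ is $\beta$-cocoercive, and $\lambda_n$ ranges over a nondegenerate compact subinterval of $(0,2\beta)$. Let $\nu$ be a concave gauge. We prove that all parameter sequences with modulus of variation $O(\nu)$ give weak convergence on all convex minimization problems of this form if and only if $\sum\nu(N)N^{-3/2}<\infty$. Thus finite $q$-variation suffices for $q<2$, while finite $2$-variation does not suffice in infinite dimension. For general $T$ the corresponding condition is that $\nu$ be bounded. For strongly monotone $F$ it is $\nu(N)=o(N)$.

## 1. INTRODUCTION

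In [1], Adly extended the variational inclusions of Hassouni and Moudafi [14] by replacing a subdifferential with an arbitrary maximal monotone operator. He also proposed an algorithm whose resolvent parameter may change at every step. We ask how much this parameter can vary, and whether the answer distinguishes subdifferentials from other maximal monotone operators.

We consider the problem

$$\mathrm{VI}(T,F)\qquad\text{find } \bar x\in H\text{ such that } 0\in F(\bar x)+T(\bar x),$$

where

(i) $H$ is a real Hilbert space with norm $|\cdot|$;

(ii) $T:H\rightrightarrows H$ is maximal monotone, with resolvent $J^T_\lambda=(I+\lambda T)^{-1}$;

(iii) $F:H\to H$ is $\beta$-cocoercive, that is, $\langle F(x)-F(y),x-y\rangle\ge\beta|F(x)-F(y)|^2$;

(iv) the solution set $Z$ is nonempty.

The inclusion $0\in(A-B)(u)+T(S(u))$ of [1] takes this form in the unknown $x=S(u)$ when $S$ is onto and $A-B=F\circ S$. We call the problem *convex* if $T=\partial\varphi$ and $F=\nabla\psi$, with $\varphi$ proper, convex and lower semicontinuous and $\psi$ convex and differentiable. In that case $Z$ is the set of minimizers of $\varphi+\psi$.

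Fix $0<\underline\lambda<\bar\lambda<2\beta$. With exact data, the algorithm of [1, Section 4.1] reads

$$(\mathcal A)\qquad x_n=J^T_{\lambda_n}(u_n),\qquad u_{n+1}=x_n-\lambda_nF(x_n),\qquad \lambda_n\in[\underline\lambda,\bar\lambda].$$

For a constant parameter this is the backward–forward algorithm [4]. It is the Davis–Yin method [11] with one operator equal to zero, and for constant $F$ it is the Douglas–Rachford method.

Its fixed points $\bar x-\lambda F(\bar x)$ move with $\lambda$. For this reason Theorem 4.5 of [1], which asserts convergence for arbitrary parameters in such an interval, does not hold as stated (Remark 3.1). Later results on nonstationary splitting methods assume $\sum|\lambda_n-\lambda|<\infty$ [15, 17]. Others modify the iteration so as to follow the moving fixed points [16, 2, 3]. We leave $(\mathcal A)$ unchanged.

To measure oscillation we use Chanturia's *modulus of variation* [9]. For a real sequence $a$, it is

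$$V(a,N)=\sup\Big\{\sum_{j=1}^N|a_{t_j}-a_{s_j}|:\ s_1\le t_1\le s_2\le\dots\le t_N\Big\}.$$

A *gauge* is a nondecreasing concave sequence $\nu$ with $\nu(0)=0$. Call $\nu$ *admissible* for a class of problems if $(x_n)$ converges weakly to a solution for every problem of the class, in every Hilbert space, for every $u_0$, and for all parameters with $V(\lambda,N)=O(\nu(N))$.

**Theorem 1.1.** *A gauge $\nu$ is admissible*

(a) *for the problems with $F$ strongly monotone if and only if $\nu(N)=o(N)$;*

(b) *for the convex problems if and only if $\sum_{N\ge1}\nu(N)N^{-3/2}<\infty$;*

(c) *for all problems if and only if $\nu$ is bounded.*

*When the condition in* (b) *or* (c) *fails, the iterates can be unbounded, with $F$ constant and $H$ separable.*

The main result is (b). Part (a) and the sufficiency in (c) follow from standard arguments, and are included for comparison. The theorem classifies gauges rather than individual sequences, and the counterexamples used for (b) and (c) are infinite-dimensional.

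The closest tools come from the theory of self-contracted curves. Proximal sequences are self-contracted, as are proximal gradient sequences with small steps. In $\mathbb R^d$, bounded sequences of this kind have finite length, with a bound depending on $d$ [10, 8]. In Hilbert space they need not converge strongly [5, 13]. Moreover, a varying parameter destroys the monotonicity of the objective values on which self-contractedness rests. We prove instead that the oscillation of every linear functional of the iterates obeys a dimension-free bound, which survives this loss of monotonicity.

Section 2 contains two preliminary lemmas. Parts (a) and (c) are proved in Section 3. The sufficiency in (b) is proved in Section 4 and its necessity in Section 5.

## 2. PRELIMINARIES AND NOTATIONS

We write $\Delta w_n=w_n-w_{n-1}$ and $\theta=\bar\lambda-\underline\lambda$. The letter $C$ denotes constants that may change from line to line. Intervals of indices are *non-overlapping* if they share at most endpoints. For real sequences $a,w$, finite or infinite, put

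$$[a]=\sup_{N\ge1}\frac{V(a,N)}{\sqrt N},\qquad \|w\|=\sum_{N\ge1}\frac{V(w,N)}{N^{3/2}},\qquad Y(s,t)=\sum_{s<n\le t}(a_n-a_s)\Delta w_n .$$

The first lemma is an endpoint form of Young's inequality [19], proved by the usual approximation with step functions.

**Lemma 2.1.** *Suppose that $[a]$ and $\|w\|$ are finite. For all non-overlapping intervals $[s_j,t_j]$,*

$$\sum_j|Y(s_j,t_j)|\le C[a]\,\|w\|,\qquad \sum_j(w_{t_j}-w_{s_j})^2\le C\|w\|^2,$$

*with $C$ absolute. For infinite sequences, $w_t$ and $Y(0,t)$ converge as $t\to\infty$.*

*Proof.* Let $\varepsilon_k=2^{-k}V(w,2^k)$. This sequence is nonincreasing and $\sum2^{k/2}\varepsilon_k\le C\|w\|$. Define $w^k_0=w_0$. Put $w^k_n=w_n$ if $|w_n-w^k_{n-1}|>\varepsilon_k$, and $w^k_n=w^k_{n-1}$ otherwise. Then $|w-w^k|\le\varepsilon_k$, and $w^k$ has fewer than $2^k$ jumps. Hence

$$w=w_0+\sum_{k\ge1}(w^k-w^{k-1}),$$

where the $k$th term is bounded by $2\varepsilon_{k-1}$ and has at most $2^{k+1}$ jumps.

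Consider a sequence $b$ with $|b|\le\varepsilon$ and at most $M$ jumps. Let $n_1<\dots<n_r$ be its jumps in $(s,t]$, and let $n_0=s$. Then

$$\sum_{s<n\le t}(a_n-a_s)\Delta b_n=\sum_{i=1}^r(a_{n_i}-a_{n_{i-1}})(b_t-b_{n_{i-1}}).$$

So, with $b$ in place of $w$, the first sum of the lemma is at most $2\varepsilon\sqrt M[a]$, and the square root of the second is at most $2\varepsilon\sqrt M$. Summation over $k$ gives both inequalities. It also represents $w_t$ and $Y(0,t)$ as uniformly convergent series of eventually constant sequences. ∎

We now rewrite the algorithm. Fix $\bar x\in Z$ and put $p=F(\bar x)$. This vector does not depend on $\bar x$, since $T$ is monotone and $F$ is cocoercive. Set

$$d_n=x_n-x_{n-1},\qquad g_n=F(x_n)-p,\qquad r_n=p+\frac{u_n-x_n}{\lambda_n}\in p+T(x_n).$$

Comparing the two expressions for $u_n$, we obtain

$$d_n=\Delta\lambda_n\,p-\xi_n,\qquad \xi_n:=\lambda_nr_n+\lambda_{n-1}g_{n-1}.\tag{2.1}$$

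Thus a change of parameter acts as an error in the fixed direction $p$.

**Lemma 2.2.** *Let $a_n=\langle p,x_n-\bar x\rangle$. There is $c>0$, depending only on $\underline\lambda,\bar\lambda,\beta$, such that*

$$|x_n-\bar x|^2-|x_{n-1}-\bar x|^2+c\,(|d_n|^2+|g_{n-1}|^2)\le2a_n\Delta\lambda_n.\tag{2.2}$$

*If the sequence $(\lambda_n)$ and the series $\sum a_n\Delta\lambda_n$ converge, then $(x_n)$ converges weakly to a solution.*

*Proof.* We have $\langle r_n,x_n-\bar x\rangle\ge0$ and

$$\langle g_{n-1},x_n-\bar x\rangle\ge\beta|g_{n-1}|^2-|g_{n-1}||d_n|.$$

Take the scalar product of (2.1) with $2(x_n-\bar x)$. Inequality (2.2) follows, because the form $d^2-2\lambda dg+2\lambda\beta g^2$ is positive definite, uniformly for $\lambda\in[\underline\lambda,\bar\lambda]$.

Replacing $\bar x$ by another solution adds a constant to $(a_n)$, so the series converges for every $\bar x\in Z$. By (2.2), $|x_n-\bar x|$ converges and $d_n,g_n\to0$. By (2.1), $r_n\to0$. Now $r_n+g_n\in(T+F)(x_n)$, and the graph of the maximal monotone operator $T+F$ is sequentially weak–strong closed [7]. Hence every weak cluster point lies in $Z$, and Opial's lemma [7] gives the conclusion. ∎

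Finally, let $\theta\ge\delta_1\ge\delta_2\ge\dots\ge0$. A *$\delta$-alternating sequence* starts at $\bar\lambda$, makes the successive changes $(-1)^k\delta_k$, and holds each value for an arbitrary finite number of steps. It stays in $[\underline\lambda,\bar\lambda]$. Its increment over any interval is bounded by the size of the first change in that interval. Therefore

$$V(\lambda,N)\le\delta_1+\dots+\delta_N.\tag{2.3}$$

For a gauge $\nu$, the differences $\Delta\nu_k=\nu(k)-\nu(k-1)$ are nonincreasing.

## 3. THE CASE OF A GENERAL MAXIMAL MONOTONE OPERATOR

### 3.1. A Perturbed Algorithm for Strongly Monotone Problems

As in [1], we allow errors and approximations $T^n$ of $T$. Graph convergence of $T^n$ to $T$ means that each point of the graph of $T$ is a strong limit of points of the graphs of the $T^n$.

**Theorem 3.1.** *Let $F$ be $\alpha$-strongly monotone. Suppose that the maximal monotone operators $T^n$ graph-converge to $T$, that $e_n\to0$, and that $\Delta\lambda_n\to0$. If*

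$$x_n=J^{T^n}_{\lambda_n}(u_n),\qquad u_{n+1}=x_n-\lambda_nF(x_n)+e_n,$$

*then $x_n\to\bar x$ strongly.*

*Proof.* The maps $I-\lambda_nF$ are contractions with a common constant $\vartheta<1$, given by $\vartheta^2=1-\alpha\underline\lambda(2-\bar\lambda/\beta)$. Put $v_n=\bar x-\lambda_np$, and choose $y_n^*\in T^n(y_n)$ with $(y_n,y_n^*)\to(\bar x,-p)$. Since $y_n=J^{T^n}_{\lambda_n}(y_n+\lambda_ny_n^*)$, we have

$$|x_n-\bar x|\le|u_n-v_n|+2|y_n-\bar x|+\bar\lambda|y_n^*+p|.$$

Also,

$$|u_{n+1}-v_{n+1}|\le\vartheta|x_n-\bar x|+|e_n|+|p||\Delta\lambda_{n+1}|.$$

Hence $u_n-v_n\to0$ and $x_n\to\bar x$. ∎

*Remark 3.1.* Take $H=\mathbb R$, $T\equiv-1$ and $F(x)=1+x/\beta$. Algorithm $(\mathcal A)$ gives

$$x_n=(1-\lambda_{n-1}/\beta)x_{n-1}+\Delta\lambda_n,\qquad u_{n+1}=u_n-\lambda_n(u_n+\lambda_n)/\beta.$$

So $x_n$ tends to the solution $0$ only if $\Delta\lambda_n\to0$. Likewise $(u_n)$ converges only if $(\lambda_n)$ does, contrary to [1, Theorem 4.5].

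*Proof of Theorem 1.1(a).* If $V(\lambda,N)=o(N)$, then $\Delta\lambda_n\to0$ and Theorem 3.1 applies. If $\nu(N)\ne o(N)$, concavity gives $\inf\nu(N)/N>0$. Every parameter sequence is then allowed, and Remark 3.1 applies. ∎

### 3.2. The Case Where $F$ Is Only Cocoercive

**Theorem 3.2.** *If $\sum|\Delta\lambda_n|<\infty$, then $(x_n)$ converges weakly to a solution. If $\sum\delta_k=\infty$, there are a problem with $T$ affine and $F$ constant, an initial point, and a $\delta$-alternating sequence for which $(x_n)$ is unbounded.*

*Proof.* In the first case, (2.2) shows that $R=\max_{n\le L}|x_n-\bar x|$ satisfies

$$R^2\le|x_0-\bar x|^2+2|p|R\sum|\Delta\lambda_n|.$$

So $(x_n)$ is bounded, and Lemma 2.2 applies.

For the second case, regard $\ell^2(\mathbb C)$ as a real Hilbert space. Let $p=(2^{-j})_{j\ge1}$, $F\equiv p$ and $T(x)=(i\omega_jx^j)_j-p$, with $\omega_j\in(0,1]$ to be chosen. Then $0\in Z$. Starting from $x_0=0$, we get

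$$x_n^j=(1+i\lambda_n\omega_j)^{-1}\big(x^j_{n-1}+2^{-j}\Delta\lambda_n\big).$$

Suppose that the first $k_j$ changes have been scheduled, with $k_1=0$. Choose $k_{j+1}$ so that

$$\sum_{k_j<k\le k_{j+1}}\delta_k>2^jj+\sum_{k\le k_j}\delta_k.$$

After each new change, hold the resulting value $\mu$ for $\lceil\pi/(\mu\omega_j)\rceil$ steps. As $\omega_j\to0$, the multiplier of the $j$th coordinate over each such period tends to $-1$. In the limit, the new changes therefore all contribute with the same sign at the end of this stage. The earlier changes contribute at most $2^{-j}\sum_{k\le k_j}\delta_k$ in modulus. For $\omega_j$ small enough, the stage ends with $|x_n^j|>j$. ∎

Theorem 1.1(c) follows from (2.3), on taking $\delta_k=\theta\min(\Delta\nu_k,1)$ when $\nu$ is unbounded.

## 4. A CONVERGENCE RESULT FOR CONVEX PROBLEMS

We need an estimate for sequences whose objective values rise and fall. The idea is to decompose the set of indices at the lowest values.

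Let $x_n\in H$, $w_n\in\mathbb R$, *levels* $\ell_n\in\mathbb R$ and $\eta_n\ge0$ be given on a finite interval of indices, and let $p\in H$. Put $d_n=x_n-x_{n-1}$ and $\xi_n=\Delta w_n\,p-d_n$. Form $Y$ from $a_n=\langle p,x_n\rangle$ and $w$. Define $\Omega(s,t)$ as the supremum, over non-overlapping intervals $[s_j,t_j]\subset[s,t]$, of

$$\sum_j\Big(|Y(s_j,t_j)|+|p|^2(w_{t_j}-w_{s_j})^2+\sum_{s_j<n\le t_j}(\eta_n+|d_n|^2)\Big).$$

It is superadditive: $\Omega(s,\sigma)+\Omega(\sigma,t)\le\Omega(s,t)$.

An interval $[s,t]$ with $s<t$ is an *arch* if $\ell_n\ge\max(\ell_s,\ell_t)$ for all $s<n<t$. A *break* of a sequence $(c_n)_{s<n\le t}$ is an index $n\in(s,t)$ with $c_n\ne c_{n+1}$.

**Lemma 4.1.** *Let $[s,t]$ be an arch, and assume that*

$$\langle\xi_n,x_n-x_m\rangle\ge-\eta_n\quad\text{whenever } s<n<t,\ \ s\le m\le t,\ \ \ell_m\le\ell_n.\tag{4.1}$$

*If $|c_n|\le1$ and $(c_n)$ has $N$ breaks, then*

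$$\Big|\sum_{s<n\le t}c_n\xi_n\Big|^2\le300\,\chi(N)\,\Omega(s,t),$$

*where $\chi(0)=1$ and $\chi(N)=4N-1$ for $N\ge1$.*

*Proof.* Write $\Omega=\Omega(s,t)$ and $U=\sum c_n\xi_n$. For $i\le j$ and $z\in H$, expanding the squares gives

$$\sum_{i<n\le j}\langle\xi_n,x_n-z\rangle\le Y(i,j)+(w_j-w_i)\langle p,x_i-z\rangle+\tfrac12|x_i-z|^2-\tfrac12|x_j-z|^2.\tag{4.2}$$

*Step 1: arches have small diameter.* Take $i=s$, $z=x_s$ and $j<t$ in (4.2). By (4.1), $|x_j-x_s|^2\le2\Omega$. Since also $|d_t|^2\le\Omega$, we obtain

$$\operatorname{diam}\{x_s,\dots,x_t\}\le3\sqrt\Omega,\qquad|\xi_n|\le2\sqrt\Omega.\tag{4.3}$$

If $N=0$, it follows that $|U|\le|p||w_t-w_s|+|x_t-x_s|\le4\sqrt\Omega$, as required.

*Step 2: near orthogonality.* Let $[s',t']\subset[s,t]$ be an arch, let $U'=\sum_{s'<n\le t'}c_n\xi_n$, and let $z\in\{x_s,x_{s'},x_{t'},x_t\}$. For $s'<n<t'$, (4.1) gives $\langle\xi_n,x_n-z\rangle\ge-\eta_n$. By (4.2) and (4.3),

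$$\sum_{s'<n<t'}|\langle\xi_n,x_n-z\rangle|\le\sum_{s'<n<t'}\big(\langle\xi_n,x_n-z\rangle+2\eta_n\big)\le\big(1+3+\tfrac92+2\big)\Omega\le11\,\Omega.$$

We bound the remaining term $n=t'$ by (4.3). For any two of these four points $z,z'$, this yields

$$|\langle U',z-z'\rangle|\le22\,\Omega+6\,\Omega=28\,\Omega.\tag{4.4}$$

*Step 3: induction on $N$.* Let $N\ge1$, and let $[s',t']\subset[s,t]$ be a shortest arch having all the breaks in its interior. Let $\sigma$ minimize $\ell_n$ over $s'<n<t'$. Then $[s',\sigma]$ and $[\sigma,t']$ are arches. Let $N_1,N_2$ be the numbers of breaks in their interiors.

By minimality $N_1,N_2<N$, and clearly $N_1+N_2\le N$. Hence $\chi(N_1)+\chi(N_2)\le\chi(N)-1$. The induction hypothesis and the Cauchy–Schwarz inequality give

$$|U'|^2\le K\,\Omega(s',t'),\qquad K:=300(\chi(N)-1).$$

The sequence $(c_n)$ has a constant value $c_-$ on $(s,s']$ and a constant value $c_+$ on $(t',t]$. Thus $U=U'-E+W$, where

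$$E=c_-(x_{s'}-x_s)+c_+(x_t-x_{t'}),\qquad W=\big(c_-(w_{s'}-w_s)+c_+(w_t-w_{t'})\big)p.$$

Write $\Omega(s',t')=(1-\varepsilon)\Omega$ with $0\le\varepsilon\le1$. Superadditivity gives $|W|^2\le2\varepsilon\Omega$. By (4.3) and (4.4),

$$X:=|U'-E|^2\le|U'|^2+112\,\Omega+36\,\Omega\le\big(K(1-\varepsilon)+148\big)\Omega.$$

Finally, since $2\sqrt{2\varepsilon\Omega X}\le\varepsilon X+2\Omega$,

$$|U|^2\le\big(\sqrt X+\sqrt{2\varepsilon\Omega}\big)^2\le(1+\varepsilon)X+4\Omega\le(K+300)\,\Omega.\qquad∎$$

For the algorithm, $\Omega$ depends on the very oscillation that Lemma 4.1 estimates. The dependence is linear, while the lemma involves $\sqrt\Omega$, so the estimate closes.

**Theorem 4.2.** *Suppose that the problem is convex and that $\Lambda:=\|\lambda\|<\infty$. Put $\rho=|x_0-\bar x|+\Lambda|p|$. Then $|x_n-\bar x|\le C\rho$, and*

$$\sum_{j=1}^N|\langle v,x_{t_j}-x_{s_j}\rangle|\le C\rho\,|v|\sqrt N\tag{4.5}$$

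*for all $v\in H$ and all non-overlapping intervals $[s_j,t_j]$. The constant depends only on $\underline\lambda,\bar\lambda,\beta$ and $\Lambda$. Moreover, $(x_n)$ converges weakly to a solution.*

*Proof.* We may assume $\bar x=0$. Fix $L$ and put

$$R=\max_{n\le L}|x_n|,\qquad D^2=\sum_{n=1}^L(|d_n|^2+|g_{n-1}|^2).$$

Let $Q<\infty$ be the least number for which (4.5) holds on $[0,L]$ with $Q$ in place of $C\rho$. Then $[a]\le|p|Q$ on this interval. We have

$$\sum_{1\le n\le t}a_n\Delta\lambda_n=Y(0,t)+a_0(\lambda_t-\lambda_0).$$

So (2.2) and Lemma 2.1 give

$$R^2+D^2\le C(\rho^2+\rho Q).\tag{4.6}$$

Let $\Phi=\varphi+\psi$ and $\ell_n=\Phi(x_n)$. Add the subgradient inequality for $\varphi$ at $x_n$, the gradient inequality for $\psi$ at $x_{n-1}$, and the descent inequality

$$\psi(x_n)\le\psi(x_{n-1})+\langle F(x_{n-1}),d_n\rangle+\frac{|d_n|^2}{2\beta}.$$

The result is

$$\langle r_n+g_{n-1},x_n-z\rangle\ge\Phi(x_n)-\Phi(z)-\frac{|d_n|^2}{2\beta}.$$

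Recall that $\xi_n=\lambda_n(r_n+g_{n-1})-\Delta\lambda_n\,g_{n-1}$ and $\lambda_n<2\beta$. If $1\le n\le L$, $|z|\le R$ and $\Phi(z)\le\ell_n$, it follows that

$$\langle\xi_n,x_n-z\rangle\ge-\eta_n,\qquad\eta_n:=|d_n|^2+2R\,|\Delta\lambda_n|\,|g_{n-1}|.$$

Extend the finite sequence $x_0,\dots,x_L$ by placing the point $0$, with level $\min\Phi$, at the indices $-1$ and $L+1$. Let $w=\lambda$ on $[0,L]$, extended as a constant at each end. Put $\eta_0=2R^2$ and $\eta_{L+1}=0$. Then $[-1,L+1]$ is an arch and (4.1) holds.

For the extended sequence, $[a]\le|p|(Q+2R)$. Lemma 2.1 also gives $\sum(\Delta\lambda_n)^2\le C\Lambda^2$. Using that lemma and (4.6), we find

$$\Omega(-1,L+1)\le C\big(\rho(Q+2R)+\rho^2+R^2+D^2+\Lambda RD\big)\le C(\rho^2+\rho Q).$$

Now take a unit vector $v$ and $N$ non-overlapping intervals in $[0,L]$. Let $c_n$ be the sign of $\langle v,x_{t_j}-x_{s_j}\rangle$ on $(s_j,t_j]$, and zero elsewhere. There are at most $2N$ breaks, and $V(\lambda,N)\le C\Lambda\sqrt N$ by Lemma 2.1. Hence Lemma 4.1 yields

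$$\sum_j|\langle v,x_{t_j}-x_{s_j}\rangle|\le\Big|\sum c_n\xi_n\Big|+|p|\,V(\lambda,N)\le C\sqrt{N(\rho^2+\rho Q)}.$$

Thus $Q^2\le C(\rho^2+\rho Q)$. Therefore $Q\le C\rho$ and, by (4.6), $R\le C\rho$, uniformly in $L$.

In particular $[a]<\infty$ for the whole sequence. By Lemma 2.1, both $(\lambda_n)$ and $\sum a_n\Delta\lambda_n$ converge. Lemma 2.2 completes the proof. ∎

This proves the sufficiency in Theorem 1.1(b). Recall that $\lambda$ has *finite $q$-variation* if the sums $\sum_j|\lambda_{t_j}-\lambda_{s_j}|^q$ over non-overlapping intervals are bounded. Hölder's inequality then gives $V(\lambda,N)=O(N^{1-1/q})$.

**Corollary 4.3.** *On a convex problem, $(\mathcal A)$ converges weakly to a solution whenever $(\lambda_n)$ has finite $q$-variation for some $q\in[1,2)$.*

*Remark 4.1.* The proof also applies to the ordinary proximal gradient method on a convex problem, with errors in a fixed direction $e$:

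$$x_n=J^T_{\lambda_n}\big(x_{n-1}-\lambda_nF(x_{n-1})+\Delta w_n\,e\big).$$

Here the $\lambda_n\in[\underline\lambda,\bar\lambda]$ are arbitrary. Equation (2.1) becomes $d_n=\Delta w_n\,e-\lambda_n(r_n+g_{n-1})$. One takes $a_n=\langle e,x_n-\bar x\rangle$ and $\eta_n=|d_n|^2$, and starts the argument at $x_1$. Weak convergence follows whenever $\|w\|<\infty$. For such errors, this relaxes the classical summability condition [18].

## 5. SHARPNESS OF THE CONDITION FOR CONVEX PROBLEMS

We first realize certain broken lines as orbits of $(\mathcal A)$. A related realization theorem for smooth self-contracted curves is due to Durand-Cartagena and Lemenant [12].

**Lemma 5.1.** *Let $H_0$ be a Hilbert space, $p\in H_0$, and $\mu_i\in[\underline\lambda,\bar\lambda]$ for $i\ge1$. Let $y_i,z_i\in H_0$ satisfy $y_{i+1}=z_i+(\mu_{i+1}-\mu_i)p$, and put $D_i=z_i-y_i$. Assume that, for every $i$,*

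(i) $\langle D_i,z-z_i\rangle\ge0$ *for $z=0$ and for $z\in\{y_j,z_j:j>i\}$;*

(ii) $\langle D_{i+1},y_{i+1}-z_i\rangle\le0$.

*Then there are a Lipschitz convex function $\Phi$ on $H_0\times\mathbb R$, minimal at $0$, and integers $M_i\ge1$, with the following property. Take $F\equiv p$, $T=\partial\Phi-p$ and $\lambda_0=\mu_1$, and then use each $\mu_i$ for $M_i$ steps. For a suitable $u_0$, the $H_0$-component of $x_n$ runs successively through the segments $[y_i,z_i]$, in $M_i$ equal steps each.*

*Proof.* Put $\hat y_i=(y_i,2^{1-i})$, $\hat z_i=(z_i,2^{-i})$ and $\hat D_i=\hat z_i-\hat y_i$. Let

$$\sigma_i=\frac1{\mu_iM_i},\qquad\phi_i=\sum_{j>i}\sigma_j|\hat D_j|^2.$$

Choose the $M_i$ successively, so large that $\phi_i\le2^{-2i-1}\sigma_i$ for $i\ge1$, and

$$\sigma_i|\hat D_i|\operatorname{diam}\{\hat y_j,\hat z_j:j\le i\}\le\sigma_{i-1}|\hat D_{i-1}|^2\qquad(i\ge2).\tag{5.1}$$

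Assign the value $\phi_{j-1}$ to $\hat y_j$, the value $\phi_j$ to $\hat z_j$, and the value $0$ to $0$. The affine function

$$L_i(z)=\phi_i-\sigma_i\langle\hat D_i,z-\hat z_i\rangle$$

takes the assigned values at $\hat y_i$ and $\hat z_i$. It does not exceed the assigned value at any other of these points:

- At $\hat y_{i+1}$ this follows from (i), and at $\hat z_{i-1}$ from (ii).
- At $0$ and at the points after $\hat y_{i+1}$, condition (i) and the last coordinate give $L_i\le\phi_i-2^{-2i-1}\sigma_i\le0$.
- At the points before $\hat z_{i-1}$, (5.1) gives $L_i\le\phi_i+\sigma_{i-1}|\hat D_{i-1}|^2\le\phi_{i-2}$.

Let $\Phi=\max(0,\sup_iL_i)$. Then $\Phi(0)=0$. The slopes $\sigma_i|\hat D_i|$ are nonincreasing by (5.1), so $\Phi$ is Lipschitz. By convexity $\Phi=L_i$ on $[\hat y_i,\hat z_i]$, and hence $-\hat D_i/M_i\in\mu_i\partial\Phi$ on that segment. The algorithm reads

$$x_{n-1}+\Delta\lambda_n\,p\in x_n+\lambda_n\partial\Phi(x_n).$$

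The stated path satisfies this relation, which determines $x_n$ uniquely. Since $\hat y_1\in D(T)$, we can choose $u_0$ so that $x_0=\hat y_1$. ∎

**Theorem 5.2.** *Let $(\delta_k)$ be nonincreasing, with $0\le\delta_k\le\theta k^{-1/2}$ and $\sum\delta_kk^{-1/2}=\infty$. There are a convex problem in a separable Hilbert space, with $F$ constant and $\varphi$ Lipschitz, an initial point, and a $\delta$-alternating sequence such that $|x_n|\to\infty$.*

*Proof.* We build a path that moves almost on a sphere. Its $p$-coordinate oscillates with relative amplitude of order $k^{-1/2}$, in phase with the changes of parameter.

*Step 1: construction.* Let $H_0=L^2(\mathbb R)\times\mathbb R$, $p=(0,1)$ and $\gamma=1/20$. For $t\ge0$, put

$$B(t)=\int_{-33}^t\mathbf 1_{[r,r+1]}\,dr\in L^2(\mathbb R).$$

This function takes values in $[0,1]$, equals $1$ on $[-32,t]$, and vanishes outside $[-33,t+1]$. Thus $t+32\le|B(t)|^2\le t+34$.

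Let $\kappa_0=0$. At stage $k\ge1$, suppose that $\kappa_{k-1}\in[0,\gamma]$ is given. Let $A_k$ be affine on $[k-1,k]$, with

$$A_k(k-1)=(-1)^{k-1}(\gamma+\kappa_{k-1}),\qquad A_k(k)=(-1)^k\gamma.$$

Then $|A_k|\le2\gamma$. The slope of $A_k$ has sign $(-1)^k$ and modulus in $[2\gamma,3\gamma]$. Put $\Gamma_k(t)=(B(t),A_k(t))$ and $h=1/(2k)$.

The stage starts at a positive multiple of $\Gamma_k(k-1)$; for $k=1$ we take the multiple of norm $240\theta$. Project this point orthogonally, in succession, onto the lines spanned by

$$\Gamma_k(k-1+h),\quad\Gamma_k(k-1+2h),\quad\dots,\quad\Gamma_k(k).$$

Each projection defines one segment $[y_i,z_i]$. These $2k$ segments all receive the parameter $\mu_i=\bar\lambda+\sum_{j<k}(-1)^j\delta_j$.

The last point has the form $\varrho_k\Gamma_k(k)$. Add $(-1)^k\delta_kp$ to it, and put $\kappa_k=\delta_k/\varrho_k$. The result is $\varrho_k\Gamma_{k+1}(k)$, where the next stage starts.

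*Step 2: growth of the norm.* Consecutive vectors $\Gamma_k(s-h)$ and $\Gamma_k(s)$ differ by at most $\sqrt2\,h$, and have squared norm at least $k+31$. Their angle is therefore acute, with squared sine at most $2h^2/(k+31)$. The sum of all these squared sines is at most

$$\sum_{k\ge1}\frac1{k(k+31)}<\frac34.$$

Thus all the projections together multiply the norm by at least $1/2$.

Since $|\Gamma_k(k)|\le6\sqrt k$, adding $(-1)^k\delta_kp$ increases the norm by at least

$$\frac{\gamma\delta_k}{|\Gamma_k(k)|}\ge\frac{\gamma\delta_k}{6\sqrt k}.$$

In particular, the norm never falls below $120\theta$. Hence $\varrho_k\ge20\theta k^{-1/2}$ and $\kappa_k\le\gamma$, so the construction continues. After stage $k$, the whole path has norm at least $\frac\gamma{12}\sum_{j\le k}\delta_jj^{-1/2}$. This tends to infinity.

*Step 3: the hypotheses of Lemma 5.1.* Consider a segment ending on the line spanned by $\Gamma=\Gamma_k(s)$, and let $G=\Gamma-\Gamma_k(s-h)$. Then $D_i$ is a positive multiple of

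$$G-\langle G,\Gamma\rangle\,\Gamma/|\Gamma|^2,\tag{5.2}$$

so $D_i\perp z_i$. This gives (i) for $z=0$. Every later point is a positive multiple of some $\Gamma_l(t)=\Gamma+E$, with $l\ge k$ and $t\ge s$. It remains to show that

$$\langle G,E\rangle\ge\langle G,\Gamma\rangle\langle\Gamma,E\rangle/|\Gamma|^2.\tag{5.3}$$

Put $\tau=\min(1,t-s)$. Put $\kappa=\kappa_k$ if $t-s<1$ and $l=k+1$, and $\kappa=0$ otherwise. Then

$$A_l(t)-A_k(s)=(-1)^k\kappa+\varepsilon,\qquad|\varepsilon|\le4\gamma\tau.$$

Since $h\le1/2$,

$$\langle B(s)-B(s-h),B(t)-B(s)\rangle=\int_{s-h}^s\!\int_s^t(1-r'+r)_+\,dr'dr\ge h\int_0^\tau(\tfrac12-r)_+\,dr\ge\frac{h\tau}8.$$

Consequently

$$\langle G,E\rangle\ge h\big(\tau/8+2\gamma\kappa-12\gamma^2\tau\big)\ge h(\tau+\kappa)/16.$$

On the other hand, the bounds on the values and the support of $B(s)$ give

$$|\langle G,\Gamma\rangle|\le h+6\gamma^2h\le\tfrac54h,\qquad|\langle\Gamma,E\rangle|\le\tau+2\gamma(\kappa+4\gamma\tau)\le\tfrac54(\tau+\kappa).$$

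As $|\Gamma|^2\ge32$, inequality (5.3) follows.

For (ii), look at the $p$-coordinate of (5.2). Its first term has modulus at least $2\gamma h$, and its second at most $\frac54h\cdot2\gamma/32$. So $\langle D_i,p\rangle$ has sign $(-1)^k$ throughout stage $k$. This is opposite to the change $(-1)^{k-1}\delta_{k-1}p$ preceding that stage. Between segments of the same stage there is no change, and (ii) is trivial.

Lemma 5.1 now gives the result. ∎

*End of the proof of Theorem 1.1(b).* Suppose that $\sum\nu(N)N^{-3/2}=\infty$. Interchanging summations gives $\sum\Delta\nu_k\,k^{-1/2}=\infty$. Put $\delta_k=\theta\min(\Delta\nu_k,k^{-1/2})$. By Cauchy condensation, $\sum2^{j/2}\Delta\nu_{2^j}=\infty$. Hence $\sum\min(2^{j/2}\Delta\nu_{2^j},1)=\infty$, and condensation again gives $\sum\delta_kk^{-1/2}=\infty$. Theorem 5.2 and (2.3) show that $\nu$ is not admissible. ∎

**Corollary 5.3.** *There are a convex problem in a separable Hilbert space, an initial point, and parameters of finite $2$-variation for which $|x_n|\to\infty$.*

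*Proof.* Take $\delta_k=\theta/(\sqrt k\log(k+2))$ in Theorem 5.2. The argument for (2.3) bounds every sum of squared increments by $\sum\delta_k^2<\infty$. ∎

*Remark 5.1.* The construction also works with all $\delta_k=0$. It then produces an ordinary proximal sequence with constant parameter. Its $p$-coordinate at the end of stage $k$ is $(-1)^k\gamma\varrho_k$, with $\varrho_k\ge20\theta k^{-1/2}$. So the order $\sqrt N$ in (4.5) is optimal, even for a constant parameter.

*Remark 5.2.* For power gauges $\nu(N)=N^s$, the obstruction at $s=1/2$ already appears in the plane. Let $\Phi(a,b)=\sqrt{a^2+b^2}-b$, $F\equiv p=(1,0)$, $T=\partial\Phi-p$ and $x_0=(0,1)$. Writing $x_n=(a_n,b_n)$, we have $b_n\ge1$ and

$$b_n-b_{n-1}=\lambda_n\Big(1-\frac{b_n}{|x_n|}\Big)\ge\frac{\underline\lambda\,a_n^2}{2|x_n|^2},\qquad\Delta\lambda_n=\Big(1+\frac{\lambda_n}{|x_n|}\Big)a_n-a_{n-1}.$$

If $(x_n)$ is bounded, then $\sum a_n^2<\infty$, and hence $\sum(\Delta\lambda_n)^2<\infty$. This fails for $\delta_k=\theta k^{-1/2}$.
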